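# Sharp Convergence Conditions for Distributed Inference with Vector-Valued Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the means computed by Gaussian belief propagation (BP) in distributed linear Gaussian models. Du, Ma, Wu, Kar and Moura showed that they converge exactly when a matrix $Q$, built from the limiting information matrices, satisfies $\rho(Q)<1$, and that this always holds on a forest plus a single loop. We extend that guarantee to every factor graph. Let $\kappa$ be the non-backtracking spectral radius of the graph and $a$ the largest norm of a whitened coefficient block. Gaussian BP converges under every asynchronous schedule, at an explicit rate, whenever $(\kappa-1)a<1$. The single loop is the case $\kappa=1$, and both the threshold and the rate are attained on every regular factor graph. We further show that synchronous Gaussian BP converges on every graph when the whitened measurement matrix has spectral norm below $1$, and that this constant is optimal. Finally, we determine exactly the graphs and node dimensions for which Gaussian BP converges for all parameters and all schedules.

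## 1. Introduction

In many large networks, each agent must estimate its own unknown vector from measurements that also involve its neighbors. For linear Gaussian measurements, Gaussian belief propagation (BP) does this by local message exchange, and its means are optimal whenever it converges (Weiss and Freeman, 2001). On graphs with loops it may diverge, so one needs conditions that can be checked beforehand.

For pairwise models, the classical conditions are diagonal dominance (Weiss and Freeman, 2001), walk-summability (Malioutov et al., 2006) and convex decomposability (Moallemi and Van Roy, 2009). Du et al. (2018) treat vector variables and factors of any order. They prove that the message information matrices always converge, and that the message means converge from every initialization if and only if $\rho(Q)<1$. They verify this inequality when the factor graph is the union of a forest and a single loop. Later, Li and Wu (2019) obtained conditions on the mean recursion for asynchronous schedules, and Marelli et al. (2020) gave a node-by-node test for pairwise vector models.

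The matrix $Q$, like the test of Marelli et al., depends on the solution of a nonlinear matrix equation over the whole network. It therefore does not reveal which models or topologies are safe. Du et al. leave open when $\rho(Q)<1$ holds in their general model.

This paper gives three answers, valid for nodes of any dimension and factors of any order. Let $C=R^{-1/2}AW^{1/2}$ be the whitened measurement matrix, and let $a$ be the largest norm of one of its blocks.

First, Gaussian BP converges under every schedule if $(\kappa-1)a<1$, where $\kappa$ is the growth rate of non-backtracking walks in the factor graph (Theorem 5). Since $\kappa\le1$ on graphs with at most one loop, this contains the single-loop theorem. Second, the synchronous algorithm converges if $\|C\|<1$ (Theorem 8). Neither threshold can be raised.

Third, we characterize convergence for all parameters and schedules. Prune the trees from the factor graph and consider the remaining nodes of degree at least three. Convergence always holds if and only if these nodes are scalar and are either all variables or all factors (Theorem 10). To our knowledge, the two thresholds and this characterization are new.

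Section 2 describes the model, and Section 3 puts the algorithm in a symmetric form. Section 4 contains the convergence theorems, Section 5 compares them with earlier conditions, and Section 6 concludes.

*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. We write $X\succeq Y$ ($X\succ Y$) if $X-Y$ is positive semidefinite (definite). A loop is a simple cycle, and $\mathrm i=\sqrt{-1}$.

## 2. Problem Statement

Consider a finite connected factor graph $\mathcal G$ with variable nodes $i$ and factor nodes $f_n$. The letters $u,v,w$ denote nodes of either type, and $\mathcal B(u)$ is the set of neighbors of $u$. The observations are

$$y_n=\sum_{i\in\mathcal B(f_n)}A_{n,i}x_i+z_n ,\tag{1}$$

where $x_i\sim\mathcal N(0,W_i)$ and $z_n\sim\mathcal N(0,R_n)$ are independent, with $W_i,R_n\succ0$. The dimension of a node is that of $x_i$ or $y_n$. No rank condition is imposed on $A_{n,i}$. In the network model of Du et al. (2018), $\mathcal B(f_n)$ consists of agent $n$ and its neighbors. In stacked form, the optimal estimate is $\hat x=(W^{-1}+A^TR^{-1}A)^{-1}A^TR^{-1}y$.

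Gaussian BP commutes with a change of basis at each node. We may therefore assume $W_i=I$ and $R_n=I$, with coefficients $C_{n,i}=R_n^{-1/2}A_{n,i}W_i^{1/2}$. For adjacent nodes put

$$C_{f_ni}=C_{n,i},\qquad C_{if_n}=C_{n,i}^T,\qquad a_{uv}=\|C_{uv}\|,\qquad a=\max a_{uv}.$$

Thus $a^2$ is the largest signal-to-noise ratio on an edge.

At a factor node let $\sigma_u=1$ and $g_u=y_n$. At a variable node let $\sigma_u=-1$ and $g_u=0$. Put $K_{uv}=\sigma_uC_{uv}$, so that $K_{uv}=-K_{vu}^T$. The vectors $\xi_i=\hat x_i$ and $\xi_{f_n}=y_n-\sum_iC_{n,i}\hat x_i$ then satisfy

$$\xi_u+\sum_{w\in\mathcal B(u)}K_{uw}\xi_w=g_u\qquad\text{for every node }u.\tag{2}$$

## 3. Vector-Valued Gaussian BP in Symmetric Form

Both types of message can be written as a pair $(S_{u\to v},h_{u\to v})$ with a single update rule:

$$\Lambda_{u\to v}=I+\sum_{w\in\mathcal B(u)\setminus v}S_{w\to u},\qquad S_{u\to v}=K_{vu}\Lambda_{u\to v}^{-1}K_{vu}^T,\tag{3}$$

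$$h_{u\to v}=-K_{vu}\Lambda_{u\to v}^{-1}\Big(g_u+\sum_{w\in\mathcal B(u)\setminus v}h_{w\to u}\Big).\tag{4}$$

The belief mean is $\mu_i=(I+\sum_wS_{w\to i})^{-1}\sum_wh_{w\to i}$.

This is the algorithm of Du et al. (2018). In terms of their information matrices $\mathbf J$ and mean vectors $\mathbf v$,

$$S_{f_n\to i}=\mathbf J_{f_n\to i},\quad h_{f_n\to i}=\mathbf J_{f_n\to i}\mathbf v_{f_n\to i},\quad \Lambda_{j\to f_n}=\mathbf J_{j\to f_n},\quad h_{j\to f_n}=-C_{n,j}\mathbf v_{j\to f_n}.$$

**Definition 1.** Each message has an initial value with $S\succeq0$ and arbitrary $h$. An update computes a new value from one earlier value of each input message. A *schedule* is a sequence of updates in which every message is updated infinitely often and no value is used infinitely often. Gaussian BP *converges* if, for all observations and initial values, all messages converge and $\mu_i\to\hat x_i$.

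One iteration of the *synchronous* schedule updates all variable-to-factor messages and then all factor-to-variable messages.

An initial value has *depth* $0$. A computed value has depth one more than the least depth of its inputs, or $\infty$ if it has none. By induction on $k$, a schedule produces only finitely many values of depth below $k$. After $\ell$ synchronous iterations, the beliefs use values of depth at least $2\ell$.

The next lemma adapts the part-metric argument of Du et al. (2018) to this setting.

**Lemma 2.** *Equation (3) has a unique positive semidefinite fixed point $S^*$, and the matrices $S_{u\to v}$ converge to it under every schedule.*

**Proof.** See Appendix A. ∎

Following an idea of Moallemi and Van Roy (2010), we measure the error of a message by its gradient at the optimum:

$$\varepsilon_{w\to u}=h_{w\to u}-S_{w\to u}\xi_u+K_{uw}\xi_w .$$

**Lemma 3.** *Every update and every belief satisfy*

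$$\varepsilon_{u\to v}=-K_{vu}\Lambda_{u\to v}^{-1}\sum_{w\in\mathcal B(u)\setminus v}\varepsilon_{w\to u},\qquad \mu_i-\hat x_i=\Big(I+\sum_wS_{w\to i}\Big)^{-1}\sum_w\varepsilon_{w\to i}.\tag{5}$$

**Proof.** By (2), the bracket in (4) equals $\Lambda_{u\to v}\xi_u+K_{uv}\xi_v+\sum_{w\ne v}\varepsilon_{w\to u}$. The first identity follows because $-K_{vu}\Lambda_{u\to v}^{-1}K_{uv}=S_{u\to v}$. The second is the same computation with no neighbor omitted. ∎

Thus Gaussian BP converges whenever all errors tend to zero.

Recall that $Q$ is defined by the synchronous recursion $\mathbf v^{(\ell)}=-Q\mathbf v^{(\ell-1)}+\mathbf b$ for the variable-to-factor means at $S=S^*$. By Lemma 2, the matrices of the synchronous error recursion converge. Their limit is the product of the same two half-steps as $-Q$, in the opposite order, so it has spectral radius $\rho(Q)$. Hence $\rho(Q)<1$ gives convergence, while $\rho(Q)>1$ gives an unbounded run started at $S^*$.

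At the fixed point, define $D_u=I+\sum_wS^*_{w\to u}$ and the *gains* and *loads*

$$G_{uv}=D_u^{-1/2}C_{uv}\Lambda_{v\to u}^{-1}D_v^{1/2},\qquad L_{uv}=I-(I+G_{uv}G_{uv}^T)^{-1}.$$

In the coordinates $\phi_{w\to u}=D_u^{-1/2}\varepsilon_{w\to u}$, the update (5) at $S^*$ replaces $\phi_{u\to v}$ by $\sigma_u(T\phi)_{u\to v}$, where

$$(T\phi)_{u\to v}=G_{vu}\sum_{w\in\mathcal B(u)\setminus v}\phi_{w\to u}.\tag{6}$$

The matrix $T$ exchanges the two types of message. Its spectrum is therefore symmetric about $0$, and $\rho(Q)=\rho(T)^2$.

**Proposition 4.** *The gains have the following properties.*

P 4.1: $G_{uv}=G_{vu}^T$ and $\|G_{uv}\|\le a_{uv}$.

P 4.2: $\sum_vL_{uv}=I-D_u^{-1}$ and $(I+G_{uv}G_{uv}^T)^{-1}G_{uv}=D_u^{-1/2}C_{uv}D_v^{-1/2}$.

P 4.3: Any family with $G_{uv}=G_{vu}^T$ and $\sum_vL_{uv}\prec I$ for all $u$ is the family of gains of a model (1), with $\operatorname{rank}C_{uv}=\operatorname{rank}G_{uv}$.

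**Proof.** See Appendix B. ∎

## 4. Convergence Analysis

We first use the norms of the individual blocks of $C$, then the norm of $C$ itself, and finally the topology alone.

### 4.1 Convergence under a Local Signal-to-Noise Condition

For $0\le t\le1$, let $N_t$ be the matrix indexed by directed edges with entry $a_{uv}^t$ in position $(u\to v,\ w\to u)$ for $w\neq v$, and zeros elsewhere. Let $\kappa=\rho(N_0)$, where $N_0$ is the unweighted non-backtracking matrix. Then $\kappa=0$ on a tree, $\kappa=1$ on a graph with one loop, and $\kappa$ is at most the maximum degree minus one. Define

$$\theta=\inf_{0<t<1}\Big[t^t(1-t)^{1-t}\rho(N_t)\Big]^{1/(2-t)}.$$

**Theorem 5.** *Every model (1) satisfies*

$$\sqrt{\rho(Q)}\ \le\ \theta\ \le\ \frac{2\kappa a}{1+\sqrt{1+4\kappa a^2}} .\tag{7}$$

*If $\theta<1$, and in particular if*

$$(\kappa-1)\,a<1,\tag{8}$$

*then Gaussian BP converges under every schedule. Moreover, for $\theta<\theta'<1$, a belief computed from values of depth at least $k$ satisfies*

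$$\|\mu_i-\hat x_i\|\le c_0\,\theta'^{\,k}\max\|\varepsilon^{(0)}_{u\to v}\|,$$

*where $c_0$ depends only on $\mathcal G$, the $a_{uv}$ and $\theta'$.*

The proof combines an energy inequality on the computation tree with Hölder's inequality. The idea of tuning the Hölder exponent to the growth rate of walks is due to Sinclair et al. (2017), who used it for the hard-core and monomer-dimer models.

**Proof.** Let the root $o$ be a computed message value or a belief. For a belief put $\Lambda_o=I+\sum_wS_{w\to i}$. Form the finite tree in which the children of a computed node are the values it used. Initial values are leaves. Distinct nodes at level $j$ correspond to distinct non-backtracking walks of length $j$.

By (5), it suffices to bound $m_o=\Lambda_o^{-1}\sum_p\varepsilon_p$, where the sum runs over the children of $o$.

Fix a unit vector $q$ and put $r_o=\Lambda_o^{-1}q$. If a computed value $p'$ of the message $w\to v$ is a child of $p$, put

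$$r_{p'}=-\Lambda_{p'}^{-1}K_{vw}^Tr_p,\qquad a_{p'}=a_{vw}.$$

Repeated use of (5) gives

$$q^Tm_o=\sum_{p'\text{ initial}}r_{\mathrm{parent}(p')}^T\,\varepsilon_{p'}.\tag{9}$$

From now on, consider only computed nodes with $r_p\ne0$. They form a subtree, on which $a_{p'}>0$. Define

$$E_p=r_p^T\Lambda_pr_p,\qquad F_p=\frac{E_p}{\|r_p\|},\qquad \pi_p=\frac{\|r_p\|^2}{E_p}\in(0,1].$$

For a child $p'$ of $p$, we have both $E_{p'}=r_p^TS_{p'}r_p$ and $E_{p'}=-r_{p'}^TK_{vw}^Tr_p$. The first identity together with (3), and the second together with the Cauchy–Schwarz inequality, give

$$\sum_{p'}E_{p'}\le(1-\pi_p)E_p,\qquad F_{p'}\le a_{p'}\|r_p\|=a_{p'}\pi_pF_p .$$

Fix $t\in(0,1)$ and let $\gamma=t/(1-t)$. On $[0,1]$, the function $(1-\pi)\pi^\gamma$ is largest at $\pi=t$. Hence

$$\sum_{p'}a_{p'}^{-\gamma}E_{p'}F_{p'}^{\gamma}\le(1-t)\,t^\gamma\,E_pF_p^\gamma .\tag{10}$$

At the root, $E_o=q^Tr_o\le\|r_o\|\le1$, so $E_oF_o^\gamma\le1$. At every node, $E_pF_p^\gamma\ge\|r_p\|^{\gamma+2}$. Let $\alpha_p$ be the product of the $a_{p'}$ along the path from $o$ to $p$. Iterating (10) yields

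$$\sum_{p\text{ at level }j}\alpha_p^{-\gamma}\|r_p\|^{\gamma+2}\le\big[(1-t)t^\gamma\big]^j .$$

Hölder's inequality, with the conjugate exponents $\gamma+2=(2-t)/(1-t)$ and $2-t$, now gives

$$\sum_{p\text{ at level }j}\|r_p\|\le\Big\{\big[t^t(1-t)^{1-t}\big]^j\sum_{p\text{ at level }j}\alpha_p^t\Big\}^{1/(2-t)}.\tag{11}$$

For $j\ge1$, the last sum is at most a constant times $\|N_t^{j-1}\|$. By Gelfand's formula and a suitable choice of $t$, the left side of (11) is $O(\theta'^j)$ for any $\theta'>\theta$. This bound is uniform in $q$, the schedule and the initial values.

If the children of $o$ have depth at least $k$, the parents in (9) lie at levels $j\ge k$. Each has a bounded number of children. Summing (11) over $j\ge k$ proves the error bound, and convergence follows.

In a synchronous run from $S^*$, all initial leaves below a factor-to-variable message of iteration $\ell$ lie at level $2\ell$. The errors are then $O(\theta'^{2\ell})$ for every $\theta'>\theta$, so $\rho(Q)\le\theta^2$.

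It remains to bound $\theta$. We have $\rho(N_t)\le\kappa a^t$, so $\theta=0$ if $\kappa a=0$. Otherwise let

$$t_*=\frac{2}{1+\sqrt{1+4\kappa a^2}},\qquad\text{so that}\qquad 1-t_*=\kappa a^2t_*^2 .$$

Then $t_*^{t_*}(1-t_*)^{1-t_*}\kappa a^{t_*}=(\kappa at_*)^{2-t_*}$, which proves (7).

Finally, $\kappa at_*<1$ holds exactly when $\kappa a^2t^2+t-1$ is positive at $t=1/(\kappa a)$. This is condition (8). ∎

**Proposition 6.** *Let every node of $\mathcal G$ have degree $\kappa+1\ge2$ and the same dimension, and let $C_{n,i}=aI$ on every edge. Then both inequalities in (7) are equalities. If $(\kappa-1)a\ge1$, the synchronous belief means fail to converge for some initialization.*

**Proof.** The fixed point has $\Lambda_{u\to v}=t_*^{-1}I$. Start there, with all factor-to-variable errors equal to one nonzero vector. By (5), each iteration multiplies these errors, and also the nonzero vector $\mu_i-\hat x_i$, by $-(\kappa at_*)^2$. ∎

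**Remark 7.** For $\kappa\le1$, condition (8) always holds. We recover the single-loop theorem of Du et al. (2018), now with a rate and for all schedules.

In their network model with at most $\Delta\ge2$ neighbors per agent, $\kappa\le\Delta$. Gaussian BP therefore converges whenever $a<1/(\Delta-1)$. By Proposition 6, this threshold is exact on every $\Delta$-regular network.

### 4.2 Convergence under a Spectral Norm Condition

Theorem 5 ignores cancellations between the blocks of $C$. The next theorem uses them, and does not involve the topology.

**Theorem 8.** *If $\|C\|<1$, or equivalently $A^TR^{-1}A\prec W^{-1}$, then $\rho(Q)<1$ and synchronous Gaussian BP converges. The constant $1$ cannot be replaced by any larger number.*

The proof starts by eliminating the edge variables as in the Ihara–Bass formula, which Watanabe and Fukumizu (2009) applied to the stability of BP.

**Proof.** Suppose that $\rho(T)\ge1$. Then $\phi=\omega T\phi$ for some complex $\phi\ne0$ and $0<|\omega|\le1$. The spectrum of $T$ is invariant under conjugation and negation, so we may assume $\operatorname{Re}\omega\ge0$ and $\operatorname{Im}\omega\ge0$.

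Put $\psi_u=\sum_w\phi_{w\to u}$. For an edge $e=\{u,v\}$, let

$$\phi_e=\begin{pmatrix}\phi_{v\to u}\\ \phi_{u\to v}\end{pmatrix},\qquad \psi_e=\begin{pmatrix}\psi_u\\ \psi_v\end{pmatrix},\qquad G_e=\begin{pmatrix}0&G_{uv}\\ G_{vu}&0\end{pmatrix}.$$

By (6), $\phi_e=\omega G_e(\psi_e-\phi_e)$. By P 4.1, $G_e$ is symmetric and $\|G_e\|\le\|C\|<1$. Hence

$$\phi_e=\omega(I+\omega G_e)^{-1}G_e\psi_e ,$$

and in particular $\psi\ne0$. Put $\chi_u=D_u^{-1/2}\psi_u$, and scale $\phi$ so that $\sum_u\|\chi_u\|^2=1$.

Let $\nu$ be the finitely supported positive measure on $(-1,1)$ defined by $\int f\,d\nu=\sum_e\psi_e^*f(G_e)\psi_e$. We compute $\sum_u\|\psi_u\|^2$ in two ways, first as $\sum_e\psi_e^*\phi_e$ and then from the first identity of P 4.2. This gives

$$\int\frac{\omega b}{1+\omega b}\,d\nu(b)=1+\int\frac{b^2}{1+b^2}\,d\nu(b).\tag{12}$$

The second identity of P 4.2 gives

$$\tau:=\int\frac{b}{1+b^2}\,d\nu(b)=2\operatorname{Re}\sum_{n,i}\chi_{f_n}^*C_{n,i}\chi_i,\qquad |\tau|\le\|C\|<1 .$$

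Since

$$\frac{b^2}{1+b^2}-\frac{\omega b}{1+\omega b}=-\frac{\omega b}{1+b^2}+\frac{b^2}{1+b^2}\cdot\frac{1+\omega^2}{1+\omega b},$$

equation (12) becomes

$$1-\omega\tau+\int\frac{b^2}{1+b^2}\cdot\frac{1+\omega^2}{1+\omega b}\,d\nu(b)=0.\tag{13}$$

If $\omega$ is real, the left side is positive, which is a contradiction. If $\operatorname{Im}\omega>0$, divide (13) by $1-\omega$. Direct computation gives

$$\operatorname{Im}\frac{1-\omega\tau}{1-\omega}=\frac{(1-\tau)\operatorname{Im}\omega}{|1-\omega|^2}>0,$$

$$\operatorname{Im}\frac{1+\omega^2}{(1-\omega)(1+\omega b)}=\frac{\big[(1-b)(1-|\omega|^2)+2(1+b)\operatorname{Re}\omega\big]\operatorname{Im}\omega}{|1-\omega|^2\,|1+\omega b|^2}\ge0 .$$

This again contradicts (13). Therefore $\rho(Q)=\rho(T)^2<1$.

For the last claim, take the non-convergent model of Proposition 6 with $a=1/(\kappa-1)$. It has $\|C\|=(\kappa+1)/(\kappa-1)$, which tends to $1$ as $\kappa\to\infty$. ∎

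### 4.3 Convergence for All Parameters

We now determine when no condition on $A$, $W$ and $R$ is needed.

**Definition 9.** The *core* of $\mathcal G$ is what remains after repeatedly deleting nodes of degree at most one. A *junction* is a core node with at least three neighbors in the core.

The graphs covered by the single-loop theorem are those without junctions.

**Theorem 10.** *Fix $\mathcal G$ and the dimensions of its nodes.*

*(a) Suppose that every junction has dimension one, and that the junctions are all variable nodes or all factor nodes. Then Gaussian BP converges for all parameters under every schedule.*

*(b) Otherwise, there are a model with all $A_{n,i}$ of full rank, a schedule and an initialization for which the messages are unbounded. The schedule can be taken synchronous if there are junctions of both types, or if some junction of dimension at least two lies on a loop.*

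**Proof.** Part (b) is proved in Appendix C. We prove (a).

If $\mathcal G$ is a tree, Theorem 5 applies. Otherwise, consider first the edges outside the core. By (5) and induction from the leaves, messages directed toward the core eventually have zero error. The errors of messages directed away from the core tend to zero once those inside it do. So it suffices to treat the core.

Let $\mathcal U$ be the set of core nodes of the same type as the junctions, choosing either type if there are none. Every other core node has exactly two core neighbors. For $u\in\mathcal U$, let $M_u$ be the symmetric matrix indexed by the core neighbors of $u$, with zero diagonal and off-diagonal entries $\|G_{vu}G_{uw}\|$.

We claim that $\|M_u\|<1$. Let $Y$ be the row of blocks $G_{uv}(I+G_{vu}G_{uv})^{-1/2}$, with $v$ running over the core neighbors of $u$. By P 4.2, $YY^T=\sum_vL_{uv}\prec I$, and so $Y^TY\prec I$. By congruence, the block matrix with zero diagonal and off-diagonal blocks $G_{vu}G_{uw}$ is $\prec I$.

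If $u$ has two core neighbors, this says that $\|G_{vu}G_{uw}\|<1$. If $u$ is a junction, each $G_{vu}$ is a column vector, and restricting to the directions of these vectors gives $M_u\prec I$. As $M_u$ is nonnegative, the Perron–Frobenius theorem proves the claim.

For a core neighbor $w$ of $u\in\mathcal U$, let $u_w$ be its other core neighbor. At $S^*$, two consecutive updates give

$$\phi_{u\to v}=-\sum_{w\ne v}G_{vu}G_{uw}\,\phi_{u_w\to w}.$$

The map $(u,w)\mapsto(u_w,w)$ is a permutation. So the matrix $M$ of the norms of these coefficients is the block diagonal matrix of the $M_u$ times a permutation matrix, and $\|M\|<1$. The vector $\beta=(I-M)^{-1}\mathbf 1$ is positive and satisfies $M\beta<\beta$ entrywise.

By Lemma 2, the actual coefficients converge to those above. Hence there is $c<1$ such that, with finitely many exceptions, each ratio $\|\phi_{u\to v}\|/\beta_{u\to v}$ is at most $c$ times the largest such ratio among the values used two steps earlier. The ratios are therefore bounded. Since no value is used infinitely often, their upper limit $\lambda$ satisfies $\lambda\le c\lambda$. Thus $\lambda=0$. ∎

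**Corollary 11.** *Suppose that all variables have a common dimension and all observations have a common dimension. Then synchronous Gaussian BP converges for all parameters if and only if the hypothesis of Theorem 10(a) holds.*

*If instead all nodes have dimension at least two, it converges for all parameters if and only if $\mathcal G$ has at most one loop.*

**Proof.** Sufficiency is Theorem 10(a). In either setting, if its hypothesis fails, then there are junctions of both types or every junction has dimension at least two. The core is connected and is not a single loop, so each of its loops contains a junction. Theorem 10(b) now applies with the synchronous schedule. ∎

**Remark 12.** In the network model of Du et al. (2018), an agent with at least two neighbors contributes a junction of each type. So on every connected network of three or more agents, synchronous Gaussian BP diverges for some parameters. A quantitative condition such as (8) is then unavoidable.

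## 5. Relationships with Earlier Convergence Conditions

For one given model, $\rho(Q)<1$ remains the exact synchronous criterion. Theorems 5 and 8 are sufficient conditions for it that use only the model data, and each is optimal in terms of the quantities it uses.

### 5.1 Relationship with Walk-Summability

Walk-summability of $W^{-1}+A^TR^{-1}A$ concerns BP on a Markov random field, which is a different recursion. The condition that applies to (3)–(4) is walk-summability of the system (2). For scalar nodes, Fanaskov (2019, Theorem 2.2) proves convergence of the BP solver for such a system when $\rho(|K|)<1$, where $|K|=[a_{uv}]$.

Non-backtracking walks are walks, so letting $t\to1$ gives

$$\theta\le\rho(N_1)\le\rho(|K|).$$

Theorem 5 therefore contains this condition. On a regular graph with equal block norms, it raises the threshold for $a$ from $1/(\kappa+1)$ to the exact value $1/(\kappa-1)$. For a ring of agents, this is an increase from $1/3$ to $1$.

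Theorem 8 can gain an unbounded factor. Let $C$ be an $m\times m$ Hadamard matrix multiplied by $s/\sqrt m$, with $0<s<1$. Then $\|C\|=s$, whereas $\rho(|K|)=s\sqrt m$.

### 5.2 Relationship with Topological Conditions

Theorem 10(a) contains the single-loop theorem. It also contains the convergence of scalar pairwise models (Moallemi and Van Roy, 2009), where all junctions are scalar variables. Its node-by-node norm argument follows Du et al. (2018) and Marelli et al. (2020).

The same statement covers the dual family, in which the observations are scalar and each vector variable enters at most two of them. The main new content is part (b), which shows that the list of safe topologies is complete. In particular, when all nodes have dimension at least two, the single-loop theorem extends to no other connected graph.

## 6. Conclusions

This paper extends the single-loop guarantee for vector-valued Gaussian BP to all factor graphs through the sharp condition $(\kappa-1)a<1$, with an optimal rate and for arbitrary schedules. It also establishes the sharp condition $\|C\|<1$ for the synchronous schedule, and it classifies the graphs and dimensions for which no condition is needed.

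One case of the classification remains open if only the synchronous schedule is allowed. In that case all junctions have the same type, and those of dimension at least two lie on no loop. Our divergent example for it uses a periodic asynchronous schedule.

## Appendix A.

We prove Lemma 2. Let $c=\max_u\sum_wa_{uw}^2$ and $q=c/(1+c)$. A value of depth at least two has $I\preceq\Lambda\preceq(1+c)I$, and so $\Lambda-I\preceq q\Lambda$.

We claim that any two values of one message, from any runs and of depth at least $k\ge2$, satisfy $\Lambda\preceq(1+cq^{k-2})\Lambda'$. This is clear for $k=2$. If the corresponding inputs are within a factor $\alpha$ of each other, then (3) gives $\Lambda-I\preceq\alpha(\Lambda'-I)$. Hence

$$\Lambda\preceq\Lambda'+(\alpha-1)(\Lambda'-I)\preceq\big(1+(\alpha-1)q\big)\Lambda',$$

which completes the induction.

All runs therefore converge to a common limit, which is a fixed point by continuity. It is unique, because every positive semidefinite fixed point gives a constant run. ∎

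## Appendix B.

We prove Proposition 4. For one edge, abbreviate $C=C_{uv}$, $G=G_{uv}$, $\Lambda=\Lambda_{u\to v}$ and $\Lambda'=\Lambda_{v\to u}$. Then

$$D_u=\Lambda+C\Lambda'^{-1}C^T,\qquad D_v=\Lambda'+C^T\Lambda^{-1}C,$$

so $C\Lambda'^{-1}D_v=D_u\Lambda^{-1}C$. Thus $G=D_u^{1/2}\Lambda^{-1}CD_v^{-1/2}=G_{vu}^T$, and

$$GG^T=D_u^{-1/2}\big(C\Lambda'^{-1}C^T\Lambda^{-1}\big)D_u^{1/2}=D_u^{1/2}\Lambda^{-1}D_u^{1/2}-I .$$

Since $\Lambda,\Lambda'\succeq I$, the middle expression has spectral radius at most $a_{uv}^2$. This proves P 4.1.

The last expression gives $(I+GG^T)^{-1}=D_u^{-1/2}\Lambda D_u^{-1/2}$, and hence $L_{uv}=D_u^{-1/2}S^*_{v\to u}D_u^{-1/2}$. Both identities of P 4.2 follow.

For P 4.3, define $D_u$ and $C_{uv}$ by the identities of P 4.2. Since $(I+GG^T)^{-1}G=G(I+G^TG)^{-1}$, we have $C_{vu}=C_{uv}^T$, and the ranks of $C_{uv}$ and $G_{uv}$ agree. Put $S_{v\to u}=D_u^{1/2}L_{uv}D_u^{1/2}$. Then $I+\sum_vS_{v\to u}=D_u$ and $\Lambda'=D_v^{1/2}(I+G^TG)^{-1}D_v^{1/2}$. Consequently,

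$$C\Lambda'^{-1}=D_u^{1/2}GD_v^{-1/2},\qquad C\Lambda'^{-1}C^T=S_{v\to u}.$$

So $S$ is the fixed point of this model, and its gains are the given ones. ∎

## Appendix C.

We prove Theorem 10(b).

It suffices to find gains with $\sum_vL_{uv}\preceq I$ for which one period of the schedule has spectral radius above $1$. Indeed, shrinking all gains slightly makes these inequalities strict, and a further small perturbation gives full rank. The spectral radius stays above $1$, and P 4.3 supplies the model.

We use gains of the form

$$G_{uv}=b(m_e)\,n_{u,e}n_{v,e}^T,\qquad b(m)=\sqrt{m/(1-m)},$$

with unit vectors $n_{u,e}$, so that $L_{uv}=m_en_{u,e}n_{u,e}^T$. We call $m_e\in[0,1)$ the load of the edge $e$. Edges not mentioned have load $0$. Unless stated otherwise, $n_{u,e}$ is the first coordinate vector, and the constraint at $u$ is then $\sum_{e\ni u}m_e\le1$.

The gain of a path is the product of its $b(m_e)$. Two patterns of loads satisfy the constraints at its interior nodes:

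- *Alternating loads* $m,1-m,m,\dots$ give gain $1$ for even length and $b(m)$ for odd length.
- *End loads* $m,m'\le\frac12$, with all other loads $\frac12$, give gain $b(m)b(m')$ for length at least two.

In the equation $\phi=\omega T\phi$, a path of length $k$ multiplies a scalar signal by $\omega^k$ times its gain. Passing through a node $u$ from edge $e$ to edge $e'\ne e$ multiplies it by $n_{u,e'}^Tn_{u,e}$. For the synchronous schedule, we need a nonzero solution with $|\omega|<1$.

**Case 1: there are junctions of both types.**

Split the core into *threads*, that is, paths or loops whose ends are junctions and whose interior nodes are not. The core is connected, so some thread has odd length. Let $d_u\ge3$ be the core degree of a junction $u$, and put $b_u=b(1/d_u)=(d_u-1)^{-1/2}<1$.

Give an even thread from $u$ to $v$ the end loads $1/d_u$ and $1/d_v$, so that its gain is $b_ub_v$. Give an odd thread alternating loads with $m=\min(1/d_u,1/d_v)$, so that its gain is $\min(b_u,b_v)>b_ub_v$.

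Let $P(\omega)$ be the non-backtracking transfer matrix on directed threads. Suppose first that all gains were $b_ub_v$, and rescale each directed thread by $b_v$, where $v$ is its terminal junction. Then $P(1)$ would become the doubly stochastic matrix with nonzero entries $1/(d_u-1)$.

The actual rescaled matrix has the same support and dominates this one, strictly in some entries. A doubly stochastic matrix is a direct sum of irreducible ones, so $\rho(P(1))>1$. Since $P(0)=0$, the nonnegative matrix $P(\omega)$ has the eigenvalue $1$ for some $\omega\in(0,1)$.

**Case 2: all junctions have the same type, and a junction $u$ of dimension at least two lies on a loop $\mathcal O$ of length $L$.**

Leave $u$ by a third core edge. Continue in the core, without backtracking, until the walk first meets $\mathcal O$ or itself, at a node $v$. This node is a junction. Let $\mathcal P$ be the part of the walk up to its first arrival at $v$. Its length $k>0$ is even.

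Let $\eta>0$ be small, $c=\sqrt{1-\eta^2}$ and $\delta=1-2\eta^2$. In the first two coordinates at $u$, assign

$$n_1=(c,\eta),\qquad n_2=(c,-\eta),\qquad n_3=(0,1)$$

to the two edges of $\mathcal O$ and the first edge of $\mathcal P$. Let $o_j$ be the signal leaving $u$ along edge $j$.

*(i) $v=u$.* Assign $n_4=(1,0)$ to the last edge of $\mathcal P$. Give $\mathcal O$ the loads $\frac12$ and $\mathcal P$ the alternating loads $c^2,\eta^2,\dots,\eta^2$. The load matrices at $u$ sum to $I_2$. The equations are

$$(1-\delta\omega^L)\,o_{1,2}=\omega^k(c\,o_3\pm\eta\,o_4),\qquad o_3=\eta\,\omega^L(o_2-o_1),\qquad o_4=c\,\omega^L(o_1+o_2).$$

They have a nonzero solution when $(1-\delta\omega^L)^2+4\eta^2c^2\omega^{2L+2k}=0$. This holds if

$$\omega^{-L}-\delta-2\mathrm i\eta c\,\omega^k=0.\tag{14}$$

*(ii) $v\in\mathcal O$ and $v\ne u$.* The two arcs of $\mathcal O$ from $u$ to $v$ have even lengths $k_1,k_2$. Give them alternating loads starting with $1/(2c^2)$, and give $\mathcal P$ alternating loads starting with $\delta/c^2$. The load matrices at $u$ sum to $I_2$, the loads at $v$ sum to $1$, and all three paths have gain $1$.

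Let $H$ be the $3\times3$ matrix with zero diagonal and ones elsewhere, and put

$$Z=\operatorname{diag}(\omega^{k_1},\omega^{k_2},\omega^k),\qquad \Theta=\operatorname{diag}(\sqrt\delta,-\sqrt\delta,-\eta/\sqrt\delta).$$

The products $n_j^Tn_{j'}$ with $j\ne j'$ form the matrix $-\Theta H\Theta$. The equations are therefore $o=-\Theta H\Theta ZHZ\,o$, with determinant $\det(I+(H\Theta Z)^2)$. Writing $\Theta Z=\operatorname{diag}(w_1,w_2,w_3)$, this determinant has the factor

$$\det(I+\mathrm iH\Theta Z)=1+w_1w_2+w_1w_3+w_2w_3-2\mathrm i\,w_1w_2w_3 .$$

The factor vanishes if

$$\omega^{-L}-\delta-\eta\,\omega^k\big(\omega^{-k_2}-\omega^{-k_1}+2\mathrm i\sqrt\delta\big)=0.\tag{15}$$

*(iii) $v\notin\mathcal O$.* The walk ends with a loop of length $L'$ through $v$. Load $\mathcal O$ and $\mathcal P$ as in (i), so that the load matrices at $u$ sum to $\operatorname{diag}(c^2,1)$. Give the second loop the end loads $c^2/2$. The loads at $v$ sum to $1$, and this loop has gain $g=(1-\eta^2)/(1+\eta^2)$.

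For $|\omega|<1$, a signal arriving along $\mathcal P$ is returned by $v$ with the factor $2/(g^{-1}\omega^{-L'}-1)$, and by $u$ with the factor $-2\eta^2/(\omega^{-L}-\delta)$. A nonzero solution therefore exists if

$$(\omega^{-L}-\delta)(g^{-1}\omega^{-L'}-1)+4\eta^2\omega^{2k}=0.\tag{16}$$

We now locate a root of each equation. Put $\omega=e^{-\eta\zeta}$. After division by $\eta$, equations (14) and (15) become

$$L\zeta-2\mathrm i+\eta\Big[2+\tfrac12L^2\zeta^2+2\mathrm ik\zeta-(k_2-k_1)\zeta\Big]+O(\eta^2)=0,$$

where the term in $k_2-k_1$ is absent for (14). After division by $\eta^2$, equation (16) becomes

$$LL'\zeta^2+4+\eta\,\zeta\Big[(L+L')\big(2+\tfrac12LL'\zeta^2\big)-8k\Big]+O(\eta^2)=0 .$$

Set $L'=L$ in (i) and (ii). Each left side is analytic in $(\eta,\zeta)$ near $\eta=0$, where it has the simple root $\zeta=2\mathrm i/\sqrt{LL'}$. The implicit function theorem gives a root with

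$$\operatorname{Re}\zeta=\frac{4k}{LL'}\,\eta+O(\eta^2).$$

Hence $|\omega|<1$ for small $\eta>0$, as required.

**Case 3: all junctions have the same type, and a junction $u$ of dimension at least two lies on no loop.**

Follow three core edges from $u$ as in Case 2. This gives three paths of even length, each ending at a loop. These three pieces meet only at $u$.

At $u$, use three coplanar unit vectors at mutual angles of $120^\circ$. Give the paths the alternating loads $\frac23,\dots,\frac13$, and give the loops the end loads $\frac13$. All constraints hold, the paths have gain $1$, and the loops have gain $\frac12$. If necessary, change the sign of one gain on each loop, so that one turn multiplies a signal by $+\frac12$ when the signs $\sigma$ are included.

In each period of the schedule, first update in parallel, $p$ times, all messages other than the three that leave $u$ along the paths. Then update those three.

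As $p\to\infty$, each path returns its signal multiplied by $2(\frac12+\frac14+\cdots)=2$. The node $u$ then applies $-\frac12H$. So the period matrix converges to a matrix with the same nonzero eigenvalues as $-H$, one of which is $-2$. Its spectral radius exceeds $1$ for large $p$. ∎
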